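# How close to optimal is Isolation Kernel? The sharp constant for partition kernels in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A partition kernel measures similarity by the probability that two points share a cell of a random partition. Isolation Kernel is one such kernel, and it has been proposed as a way to find nearest neighbors in high dimensions. We determine the best that any partition kernel can do on isotropic data. Suppose that unrelated points share a cell with probability at most $1/\psi$. We find the asymptotics as $\psi\to\infty$, including the leading constant, of the largest probability that a query shares a cell with a neighbor at correlation $\rho$. For every $\rho\in(0,1)$, the Voronoi Isolation Kernel is within one percent of this optimum.

Among partitions into $\psi$ cells of equal measure, the Voronoi partition is within a factor $1+10^{-30}$ of optimal. For all large $\psi$, this proves the inequality of the Standard Simplex and Plurality is Stablest conjectures up to that factor. Earlier bounds left a gap of up to $4/\pi$. The main tool is a dimension-free inequality showing that smoothed cells overlap at least as much as independent ones.

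## 1 Introduction

Ting, Washio, Zhu and Xu [1] argued that Isolation Kernel (IK) can single out a nearest neighbor in high dimensions because it is built from partitions of the data space. Their analysis concerns Voronoi partitions and their ability to tell two points apart. They asked what other isolation mechanisms can achieve.

Telling points apart is only half of the task, since very small cells separate a query from every point, including its neighbor. A useful kernel must separate unrelated points and keep the neighbor. This leads to the question studied here: *among all partition kernels that separate unrelated points equally well, how often can the best one keep a query with its nearest neighbor, and how far from it is IK?*

For isotropic data this is also the problem of optimal locality-sensitive hashing. With equal cells, it is the problem of the most noise stable Gaussian partition. Its order of magnitude is known. The known upper bounds treat each cell separately, as though every cell could be a half-space, and they lose a constant factor because the cells have to be disjoint. We determine what disjointness costs.

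This paper makes four contributions.

I. A dimension-free inequality that bounds the competition between arbitrary small sets by that of a Poisson process (Theorem 1).

II. Exact asymptotic optimality of the Voronoi partition among partitions with congruent cells, and among indexes that probe every cell equally often (Theorem 2).

III. The exact leading constant of the best partition kernel, and of the best partition into equal cells. Each is the value of a variational problem for functions of one variable (Theorem 3).

IV. Bounds showing that these constants exceed the constant of IK by factors less than $1.01$ and $1+10^{-30}$, respectively (Theorem 4).

## 2 Related work

### 2.1 Isolation Kernel

**Definition 1.** A *partition kernel* is a function $K(x,y)=P(x\text{ and }y\text{ lie in the same cell of }H)$, where $H$ is a random partition into at most countably many measurable cells.

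IK builds $H$ from $\psi$ sampled data points, using isolation trees [2], a Voronoi diagram [3] or hyperspheres [4]. Its feature map records the cell of a point in each of $t$ independent partitions.

In [1], the probability that two independent points receive the same feature vector is claimed to be at most $\psi^{-t}$. The argument there bounds the probability that both points lie in one specified cell. After summing over the cells, the Cauchy–Schwarz and Jensen inequalities show that the probability is *at least* $\psi^{-t}$. We therefore treat $1/\psi$ per partition as a requirement to be imposed on a kernel, and we do not use the claimed bound.

### 2.2 Hashing and noise stability

Partition kernels are the collision probabilities of locality-sensitive hashing [5]. Lower bounds on the hashing exponent were proved in [6, 7, 8]. Andoni et al. [9] gave a finer bound on the sphere by applying an isoperimetric inequality to each cell.

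Khot, Kindler, Mossel and O'Donnell [10] raised the question whether plurality is the most noise stable balanced voting rule with small influences. Its Gaussian form is the Standard Simplex Conjecture of Isaksson and Mossel [11]. For positive correlation, that conjecture says that the Voronoi partition of a regular simplex is the most stable partition into equal cells.

There are results for three cells [12, 13] and for the perimeter problem that arises as $\rho\to1$ [14]. The analogue for unequal cells is false [15]. For many cells, the stability of the simplex partition was computed asymptotically in [16]. To our knowledge, the best upper bound in that regime was the cell-by-cell bound used in [10].

Mulgund [17, 18] recently resolved the Weak Simplex Conjecture by comparing maxima of Gaussian *linear* functions. The proof of our Lemma 2 adapts his tilting argument from half-spaces to convex sets. Our problem involves maxima of smoothed indicators of arbitrary sets, which need not be linear or convex.

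### 2.3 Results that we use

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $\bar\Phi$ be the standard normal tail function. Put $T_rf(x)=\mathbb E f(rx+\sqrt{1-r^2}\,G)$ with $G\sim\gamma$. Norms and inner products of functions refer to $\gamma$. For $r\in[0,1]$, the operator $T_r$ is positive semidefinite, and the following hold.

* **Borell [19].** Among sets $A$ of given measure, half-spaces maximize $\langle 1_A,T_r1_A\rangle$.
* **Nelson [20].** If $q>1$ and $p=1+r^2(q-1)$, then $\|T_rf\|_q\le\|f\|_p$.
* **Talagrand [21].** If $\gamma(A)=a>0$, then $G\sim\gamma$ and $Y\sim\gamma(\cdot\mid A)$ can be coupled so that $\mathbb E|Y-G|^2\le2\log(1/a)$.
* **Nakamura and Tsuji [22].** If $f_1,\dots,f_N\ge0$ are log-concave and integrable, with $\int xf_i\,d\gamma=0$, then $\int\prod_i f_i\,d\gamma\ge\prod_i\int f_i\,d\gamma$. This is their Theorem 2.4 combined with their Lemma 2.6, with identity covariances. It extends Royen's Gaussian correlation inequality [23].

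## 3 Analyzing partition kernels in terms of separation and retention

Fix $\rho\in(0,1)$. The query $X$ and its neighbor $Y$ are standard Gaussian vectors, jointly Gaussian with cross-covariance $\rho I$. An unrelated point $X'$ is an independent standard Gaussian vector. The partition may depend on a training sample in any way, but it is independent of these three points.

**Definition 2.** The *retention* of $K$ is $p_1=\mathbb EK(X,Y)$, and its *collision probability* is $p_2=\mathbb EK(X,X')$. Taking suprema over all dimensions $d$, let

* $\mathrm{OPT}_{\rm all}(\psi)$ be the supremum of $p_1$ over all partition kernels with $p_2\le1/\psi$;
* $\mathrm{OPT}_{\rm bal}(\psi)$ be the supremum of $p_1$ over partitions into $\psi$ cells of measure $1/\psi$.

For one partition $\{A_i\}$ we have $p_2=\sum_i\gamma(A_i)^2$ and $p_1=\sum_i\mathrm{Stab}(A_i)$, where $\mathrm{Stab}(A)=\langle1_A,T_\rho1_A\rangle$.

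The Gaussian model also describes neighbors on the sphere, by an argument that goes back to Schoenberg [24].

**Proposition 1.** *Let $(x,y)$ be a rotation-invariant random pair of unit vectors in $\mathbb R^d$, with $\langle x,y\rangle\to\rho$ in probability as $d\to\infty$. Then $\mathbb EK(x,y)-\mathbb EK(X/|X|,Y/|Y|)\to0$, uniformly over partition kernels on the sphere. The same holds for $\rho=0$.*

This covers a neighbor planted at a fixed angle. It also covers the true nearest neighbor of a random query among $n$ uniform points when $n^{-2/d}\to1-\rho^2$.

Let $\mathrm{Vor}(\psi)$ be the retention of the partition of $\mathbb R^\psi$ according to the largest coordinate. This is the standard simplex partition.

**Proposition 2.** *Normalize the points to unit length, and let IK use the Voronoi diagram of $\psi$ independent uniform unit vectors. As $d\to\infty$, its retention tends to $\mathrm{Vor}(\psi)$ and its collision probability tends to $1/\psi$.*

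From now on, $o(1)$ refers to $\psi\to\infty$ and is uniform in $d$. Constants may depend on $\rho$. All proofs are in Appendix A.

### 3.1 A single cell sets the scale

Put

$$\theta=\frac{\rho}{1+\rho}\in\Big(0,\frac12\Big),\qquad \alpha=\frac1\theta,\qquad \sigma=\sigma_\psi=\frac{\psi^{-(1-2\theta)}}{\sqrt{1-\rho^2}\,(4\pi\log\psi)^{\theta}},$$

and define the *strength* of a set by $m(A)=(\psi\,\mathrm{Stab}(A)/\sigma)^{1/2}$.

**Lemma 1.** *Let $\psi\ge2$ be real.*

*(a) The joint density $f_\psi$ of $(\psi\bar\Phi(X_1),\psi\bar\Phi(Y_1))$ satisfies $(\psi/\sigma)f_\psi(r,r')\to(rr')^{-\theta}$ for all $r,r'>0$.*

*(b) Let $G_\psi(y)$ be the strength of a half-space of measure $y/\psi$. Every set of that measure has strength at most $G_\psi(y)$. Moreover, $G_\psi(y)\to y^{1-\theta}/(1-\theta)$ uniformly on bounded intervals, and $G_\psi(y)\le C\max(y^{1-\theta},y^{1-\theta/2})$ for $0\le y\le\psi$.*

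Applying (b) to each cell gives the known bound $\mathrm{OPT}_{\rm bal}(\psi)\le((1-\theta)^{-2}+o(1))\sigma$.

### 3.2 Smoothed cells overlap at least as much as independent ones

A query at $x$ that is assigned to a cell $A$ keeps its neighbor with probability $T_\rho1_A(x)$. If this function is large at $x$ for several cells, only one of them can be used. We show that such overlaps cannot be made rarer than they are for independent events.

The first step treats complements of convex sets.

**Lemma 2.** *There is an absolute constant $C$ such that convex sets $K_1,\dots,K_N\subset\mathbb R^d$, with $q_i=1-\gamma(K_i)$, satisfy*

$$\gamma\Big(\bigcup_iK_i^c\Big)\le1-e^{-\sum_iq_i}+C\max_i\sqrt{q_i}.$$

The second step shows that enough smoothing makes the indicator of any set nearly convex, with an error that is small relative to the measure of the set.

**Lemma 3.** *For each $M>0$ there is a function $\omega_M(r)$, independent of $d$ and tending to $0$ as $r\to0$, with the following property. If $\gamma(A)=a>0$ and $r^2\log(1/a)\le M$, then some convex function $h$ satisfies $\|T_r1_A-h\|_1\le a\,\omega_M(r)$.*

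Fix $\delta\in(0,1]$. Call sets $B_1,\dots,B_N$ a *$\delta$-family* if $N\le\psi/\delta$ and $\gamma(B_i)\le1/(\delta\psi)$ for all $i$. The sets may intersect. Write

$$u_i=T_\rho1_{B_i}/\sigma,\qquad m_i=m(B_i).$$

After conditioning on all but a fraction of order $1/\log\psi$ of the variance of the query, Lemma 3 applies to the functions $u_i$. Lemma 2 then applies to their level sets.

**Lemma 4.** *Fix $\delta$ and $\tau\in(0,1)$. Uniformly over $\delta$-families and levels $v_i\ge\tau$,*

$$\gamma\Big(\bigcup_i\{u_i>v_i+2\tau\}\Big)\le1-\exp\Big(-\sum_i\gamma(u_i>v_i)\Big)+o(1).$$

**Theorem 1.** *Fix $\delta$. Uniformly over $\delta$-families and numbers $\lambda_i\ge0$,*

$$\int\max_i(u_i-\lambda_i)_+\,d\gamma\le\int_0^\infty\big(1-e^{-\Lambda(v)}\big)dv+o(1),\qquad\text{where }\ \Lambda(v)=\frac1\psi\sum_i\Big(\frac{m_i}{v+\lambda_i}\Big)^{\alpha}.$$

**The shapes of the sets, their relative positions and the dimension do not appear in this bound. Each set enters only through its strength.**

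### 3.3 The Voronoi partition is asymptotically optimal in two settings

**Theorem 2.** *(a) Every partition into $\psi$ cells of equal measure and equal stability has $p_1\le(\Gamma(1-\theta)^2+o(1))\sigma$. The Voronoi partition attains this bound:*

$$\mathrm{Vor}(\psi)=(\Gamma(1-\theta)^2+o(1))\,\sigma.$$

*(b) Fix $\ell>0$. Let $A_1,\dots,A_\psi$ be any partition. Let the query probe cell $i$ when $X\in B_i$, where $\gamma(B_i)\le\ell/\psi$. Then the probability that it probes the cell of $Y$ is at most*

$$\Big(\Gamma(1-\theta)\frac{\ell^{1-\theta}}{1-\theta}+o(1)\Big)\sigma .$$

*The Voronoi partition with $B_i=\{\psi\bar\Phi(x_i)\le\ell\}$ attains this bound.*

Part (a) includes all partitions into congruent cells, meaning images of one another under orthogonal maps. The formula for $\mathrm{Vor}(\psi)$ is that of [16]. The upper bounds are new.

### 3.4 The best partition kernel grows its cells at different speeds

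A Voronoi diagram arises by growing a region around every center at the same speed, and giving each point to the first region that reaches it. We now allow $n_j\psi$ centers of type $j$, whose regions have measure $\nu_j(s)/\psi$ at time $s$.

**Definition 3.** A *profile* is a finite family $(n_j,\nu_j)$. Here $n_j>0$, each $\nu_j:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, and

$$\sum_jn_j\nu_j(s)\le s\quad\text{for all }s.$$

With $S$ a standard exponential variable, put

$$\mu(\nu)=\mathbb E\,\nu(S),\qquad m(\nu)=\frac{\mathbb E\,\nu(S)^{1-\theta}}{1-\theta}.$$

Define two suprema over profiles:

$$V_{\rm all}=\sup\Big\{\sum_jn_jm(\nu_j)^2:\ \sum_jn_j\mu(\nu_j)^2\le1\Big\},$$

$$V_{\rm bal}=\sup\Big\{\sum_jn_jm(\nu_j)^2:\ \sum_jn_j\le1,\ \ \mu(\nu_j)\le1\text{ for all }j\Big\}.$$

The Voronoi profile has one type, with $n=1$ and $\nu(s)=s$. Its value is $\Gamma(1-\theta)^2$. The next lemma converts the bound of Theorem 1 into a profile.

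**Lemma 5.** *Given finitely many positive numbers $n_j,w_j,\mu_j$, put*

$$J(\lambda)=\sum_jn_j\mu_j\lambda_j+\int_0^\infty\Big(1-\exp\Big(-\sum_jn_j\Big(\frac{w_j}{v+\lambda_j}\Big)^\alpha\Big)\Big)dv.$$

*There are $\lambda_j\ge0$ and a profile $(n_j,\nu_j)$ such that $\mu(\nu_j)\le\mu_j$ for all $j$ and $J(\lambda)=\sum_jn_jw_jm(\nu_j)$.*

**Theorem 3.** *For every $\rho\in(0,1)$,*

$$\mathrm{OPT}_{\rm all}(\psi)=(V_{\rm all}+o(1))\,\sigma_\psi,\qquad \mathrm{OPT}_{\rm bal}(\psi)=(V_{\rm bal}+o(1))\,\sigma_\psi.$$

### 3.5 Isolation Kernel is within one percent of the optimum

Both constants can be bounded by the same construction.

**Lemma 6.** *Let $(V,\beta)$ be $(V_{\rm all},\theta)$ or $(V_{\rm bal},\frac12)$, and put*

$$D(s)=(1-\theta-\beta)\int_0^sx^{1-\theta}e^{-x}dx-(1-\theta)s^{-\theta}\Big(1-\frac\beta s\Big)\int_0^sxe^{-x}dx-\beta s^{1-\theta}e^{-s}.$$

*If $s_1\ge(\alpha+1)\beta$ and $D(s_1)\le0$, then*

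$$\sqrt V\le\Gamma(1-\theta)+\theta\int_{s_1}^\infty x^{-1-\theta}e^{-x}dx.$$

**Theorem 4.** *For every $\rho\in(0,1)$,*

$$1\le\lim_{\psi\to\infty}\frac{\mathrm{OPT}_{\rm all}(\psi)}{\mathrm{Vor}(\psi)}<1.01,\qquad 1\le\lim_{\psi\to\infty}\frac{\mathrm{OPT}_{\rm bal}(\psi)}{\mathrm{Vor}(\psi)}<1+10^{-30}.$$

*More precisely, $\sqrt{V_{\rm all}}\le\Gamma(1-\theta)+\frac{\theta}{40}\big(\frac25\big)^\theta$.*

For voting rules, noise stability and influences are defined as in [11].

**Corollary 1.** *For every $\rho\in(0,1)$ and all sufficiently large $\psi$, there is $\varepsilon>0$ with the following property. Every balanced rule $f:[\psi]^n\to[\psi]$ whose influences are at most $\varepsilon$ has noise stability at most $1+10^{-30}$ times the limiting noise stability of plurality.*

**On isotropic data and for large $\psi$, no isolation mechanism improves the retention of the Voronoi IK by one percent at the same collision probability.**

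### 3.6 What $\psi$ and $t$ can buy

An index with $t$ partitions retrieves the neighbor with probability at most $tp_1$. Among $n$ unrelated points, it inspects $tnp_2$ on average, counted with repetition. If $p_2\le1/\psi$, Theorem 3 shows that success probability $\frac12$ requires

$$t\ge\frac{1-o(1)}{2V_{\rm all}\,\sigma_\psi}.$$

For $\psi=n$, this has order $n^{(1-\rho)/(1+\rho)}(\log n)^\theta$. The bound depends on the correlation of the neighbor and not on the dimension. Its exponent approaches that of a linear scan as the correlation vanishes.

## 4 Numerical comparison

Table 1 evaluates the formulas above. Each entry in the last three columns is a coefficient of $\sigma_\psi$.

| $\rho$ | Voronoi IK, $\Gamma(1-\theta)^2$ | Upper bound of Theorem 4 on $V_{\rm all}$ | Cell-by-cell bound, $(1-\theta)^{-2}$ |
|---|---|---|---|
| 1/4 | 1.355 | 1.366 | 1.563 |
| 1/3 | 1.502 | 1.514 | 1.778 |
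| 1/2 | 1.834 | 1.851 | 2.250 |
| 2/3 | 2.218 | 2.239 | 2.778 |

*Table 1: Retention of IK and upper bounds on retention. The constant $V_{\rm bal}$ differs from the IK column by less than $10^{-29}$. The ratio of the last column to the IK column tends to $4/\pi$ as $\rho\to1$.*

## 5 Discussion

The factor $1.01$ cannot be replaced by $1$. Take one type with $n=(1-e^{-s_0})^2$ and $\nu(s)=\min(s,s_0)/n$. This profile gives

$$\sqrt{V_{\rm all}}\ge(1-e^{-s_0})^{-(1-2\theta)}\big(\Gamma(1-\theta)-s_0^{-\theta}e^{-s_0}\big),$$

which exceeds $\Gamma(1-\theta)$ for large $s_0$. It describes Voronoi cells cut off at a fixed radius, with the uncovered region split finely. This resembles the hypersphere mechanism of [4].

Our results have three limits.

* They concern fixed $\rho$ and large $\psi$, and we give no useful rate of convergence. They say nothing about a small number of cells, and they do not assert the exact inequality conjectured in [11].
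* They concern isotropic data. On structured data, other partitions may do much better.
* The partition must be independent of the pair being compared. Some restriction of this kind is necessary. The Voronoi diagram of the whole database keeps every query with its nearest neighbor, but locating a query in it is the original search problem.

## 6 Conclusions

The best trade-off between separating unrelated points and retaining a neighbor is now determined on isotropic data, with its leading constant, in the limit of many cells. The upper bound rests on two facts. A smoothed cell is nearly convex on a small scale, and rare events with convex complements cannot avoid one another much better than independent events do. Growing cells at different speeds matches the bound. Equal speeds give the Voronoi Isolation Kernel, which loses less than one percent.

## A Proofs of Lemmas and Theorems

### A.1 Propositions 1 and 2

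*Proof of Proposition 1.* It suffices to treat one partition. Expand the indicators of its cells in spherical harmonics. Given $\langle x,y\rangle=s$, the points share a cell with probability $\sum_ka_kP_k(s)$. Here $a_k\ge0$, $\sum_k a_k=1$, and $P_k$ is the Gegenbauer polynomial normalized by $P_k(1)=1$.

Laplace's formula gives $P_k(s)=\mathbb E(s+i\sqrt{1-s^2}\,\zeta)^k$, where $\zeta$ is a coordinate of a uniform point of $S^{d-2}$. The functions $z^k$ are bounded by $1$ on the unit disc and equicontinuous at $\rho$. Since $\zeta\to0$ in probability,

$$\sup_k\big|\mathbb EP_k(\langle x,y\rangle)-\rho^k\big|\to0.$$

The same applies to the normalized Gaussian pair. ∎

*Proof of Proposition 2.* The nearest center $z_j$ is the one that maximizes $\langle X,z_j\rangle$. The Gram matrix of the centers tends to the identity. Hence the score vectors of $X,Y,X'$ converge in law to the corresponding Gaussian triple in $\mathbb R^\psi$. Ties have probability zero in the limit, so both collision probabilities converge. ∎

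### A.2 Lemma 1

Write $r=\psi\bar\Phi(x)$ and $r'=\psi\bar\Phi(x')$. The bivariate normal density gives

$$f_\psi(r,r')=\frac1{\psi^2\sqrt{1-\rho^2}}\exp\Big(\frac{\theta(x^2+x'^2)}2-\frac{\rho(x-x')^2}{2(1-\rho^2)}\Big).$$

For fixed $r,r'$, Mills' ratio gives $e^{x^2/2}\sim\psi/(r\sqrt{4\pi\log\psi})$ and $x-x'\to0$. This proves (a).

For $r\le\psi/2$, Mills' ratio also gives $e^{x^2/2}\le C\psi/(r\sqrt{\log(\psi/r)})$. In this range $\log\psi\le2\max(1,r)\log(\psi/r)$. Therefore, on $(0,\psi/2]^2$,

$$(\psi/\sigma)f_\psi(r,r')\le Cq(r)q(r'),\qquad q(r)=\max(r^{-\theta},r^{-\theta/2}).$$

Now $G_\psi(y)^2$ is the integral of $(\psi/\sigma)f_\psi$ over $(0,y)^2$. This gives the bound in (b) for $y\le\psi/2$. For larger $y$, use $G_\psi(y)^2\le\psi/\sigma\le C\psi^{2-\theta}$.

Dominated convergence gives the pointwise limit. It is uniform on bounded intervals because $G_\psi$ is monotone and the limit is continuous. The comparison with other sets is Borell's inequality. ∎

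We record a consequence for later use. Conditional expectation on one coordinate is an orthogonal projection that commutes with $T_\rho$. So if $P(X\in A\mid X_i)=a(\psi\bar\Phi(X_i))$, then

$$m(A)^2\ge\frac\psi\sigma\iint a(r)a(r')f_\psi(r,r')\,dr\,dr'.\tag{1}$$

### A.3 Lemma 2

We may assume that $q^*=\max_iq_i\le1/24$. For $c\in\mathbb R^d$ define

$$Z_i(c)=\inf_{a\in\mathbb R^d}\int_{K_i-c}e^{\langle a,x\rangle}d\gamma(x).$$

*Step 1: a lower bound on $Z_i(0)$.* Write $a=se$ with $|e|=1$ and $s\ge0$. Hölder's inequality gives

$$\int_{K_i^c}|\langle e,x\rangle|\,d\gamma\le3^{1/4}q_i^{3/4},\qquad\int_{K_i}\langle e,x\rangle_+^2\,d\gamma\ge\frac12-\sqrt{\frac{3q_i}2}\ge\frac14.$$

Using $e^y\ge1+y+y_+^2/2$, we obtain

$$Z_i(0)\ge\inf_{s\ge0}\Big(1-q_i-3^{1/4}q_i^{3/4}s+\frac{s^2}8\Big)\ge1-q_i-4q_i^{3/2}\ge e^{-q_i(1+C\sqrt{q^*})}.\tag{2}$$

*Step 2: $\gamma(\bigcap_i K_i)\ge\prod_i Z_i(0)$.* Let $F_i(b)=\log\int_{K_i}e^{\langle b,x\rangle}d\gamma$. A change of variables gives

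$$\int_{K_i-c}e^{\langle a,x\rangle}d\gamma=\exp\big(|c|^2/2+F_i(b)-\langle b,c\rangle\big),\qquad b=a+c.\tag{3}$$

Thus $\log Z_i(c)=|c|^2/2-F_i^*(c)$, where $F_i^*$ is the Legendre transform.

The gradient of the logarithmic Laplace transform $F_i$ is a diffeomorphism from $\mathbb R^d$ onto the interior of $K_i$. For $c$ in that interior, the infimum defining $Z_i(c)$ is therefore attained at a unique $a_i(c)$, and $\nabla\log Z_i(c)=-a_i(c)$. For any other $c$, a separating hyperplane shows that $Z_i(c)=0$.

Each $Z_i$ is upper semicontinuous and at most $1$. Hence

$$\Psi(c)=e^{-|c|^2/2}\prod_iZ_i(c)$$

attains its maximum, which is positive by (2). A maximizer $c$ lies in the interior of every $K_i$, so $\sum_ia_i(c)=-c$.

The functions $f_i=1_{K_i-c}\,e^{\langle a_i(c),\cdot\rangle}$ are log-concave. They satisfy $\int xf_i\,d\gamma=0$ by the minimality of $a_i(c)$. The Nakamura–Tsuji inequality, and the change of variables in (3) with $b=0$, give

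$$e^{|c|^2/2}\,\gamma\Big(\bigcap_iK_i\Big)=\int\prod_if_i\,d\gamma\ge\prod_iZ_i(c).$$

Thus $\gamma(\bigcap_i K_i)\ge\Psi(c)\ge\Psi(0)$.

The lemma follows from (2) and the inequality $e^{-x}-e^{-(1+\varepsilon)x}\le\varepsilon$ for $x,\varepsilon\ge0$. ∎

### A.4 Lemma 3

Take Talagrand's coupling $(G,Y)$ for $A$, and an independent $G'\sim\gamma$. The function $T_r1_A/a$ is the density with respect to $\gamma$ of

$$W=rY+\sqrt{1-r^2}\,G'=W_0+\Delta,$$

where $W_0=rG+\sqrt{1-r^2}\,G'$ and $\Delta=r(Y-G)$. We have $\mathbb E|\Delta|^2\le2M$.

Fix $R>0$ and let $E=\{|\Delta|\le R\}$. Let $g$ be the density with respect to $\gamma$ of the measure $P(W\in\cdot\,,E)$. Then $0\le g\le1/a$ and $\|T_r1_A/a-g\|_1\le2M/R^2$. We compare $g$ with the convex function

$$h_0(w)=\mathbb E\big[1_E\,e^{\langle\Delta,w\rangle-|\Delta|^2/2}\big]\in L^2(\gamma).$$

Let $H_n(x)=\mathbb E(x+iG)^{\otimes n}$ be the Hermite tensors, with the Hilbert–Schmidt norm. Parseval's identity reads $\|f\|_2^2=\sum_n|\int fH_n\,d\gamma|^2/n!$. We have $\int h_0H_n\,d\gamma=\mathbb E[1_E\Delta^{\otimes n}]$.

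Expand $H_n(W_0+\Delta)$ binomially and use $\mathbb E[H_k(W_0)\mid G,Y]=r^kH_k(G)$. The term $k=0$ cancels against $h_0$, leaving

$$\int(g-h_0)H_n\,d\gamma=\sum_{k=1}^n\binom nkr^k\,\mathrm{Sym}\,\mathbb E\big[H_k(G)\otimes1_E\Delta^{\otimes(n-k)}\big].$$

Apply Bessel's inequality to the conditional expectation, given $G$, of each coordinate of $1_E\Delta^{\otimes(n-k)}$. Summing over coordinates shows that the last expectation has norm at most $\sqrt{k!}\,R^{n-k}$.

Symmetrization does not increase the norm, and $\binom nk\le2^n$. For $r\le1/2$ we conclude that

$$\|g-h_0\|_2\le\sum_{n\ge1}\sum_{k=1}^n\frac{(\sqrt2r)^k(\sqrt2R)^{n-k}}{\sqrt{(n-k)!}}\le C(R)\,r.$$

Take $h=ah_0$. The relative error is at most $2M/R^2+C(R)r$, which tends to $0$ if $R\to\infty$ slowly enough as $r\to0$. For $r>1/2$, take $h=0$ and $\omega_M(r)=1$. ∎

### A.5 Lemma 4 and Theorem 1

Constants in this subsection may depend on $\rho$, $\delta$ and $\tau$. By Lemma 1, $m_i\le C$.

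**Level sets.** For $v>0$, let $E=\{u_i>v\}$ and $y=\psi\gamma(E)$. The Cauchy–Schwarz inequality for the form $\langle\cdot,T_\rho\,\cdot\rangle$ gives $\psi\int_Eu_i\,d\gamma\le m_i\,m(E)$. Hence

$$0\le\psi\int(u_i-v)_+d\gamma\le m_iG_\psi(y)-vy.\tag{4}$$

The growth bound in Lemma 1(b) now implies, for $0<v\le1$,

$$\psi\,\gamma(u_i>v)\le Cv^{-2\alpha},\qquad\psi\int(u_i-v)_+d\gamma\le Cv^{1-2\alpha}.\tag{5}$$

For $v\ge\tau$, the number $y$ is bounded. We may then replace $G_\psi(y)$ in (4) by $\int_0^yr^{-\theta}dr+o(1)$. Since $\int_0^\infty(m_ir^{-\theta}-v)_+dr=\int_v^\infty(m_i/x)^\alpha dx$, this gives

$$\psi\int(u_i-v)_+d\gamma\le\int_v^\infty(m_i/x)^\alpha dx+o(1)\quad\text{uniformly for }v\ge\tau.\tag{6}$$

*Proof of Lemma 4.* Fix a large $L$ and a small $\xi\in(0,1)$. Put $\eta=L/\log\psi$, and write $X=\sqrt{1-\eta}\,Z+\sqrt\eta\,W$ with $Z,W$ independent standard Gaussian vectors. Let

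$$\bar u_i=\mathbb E[u_i(X)\mid Z],\qquad \pi_i=P(u_i(X)>v_i\mid Z).$$

Put $\kappa^2=1-\rho^2+\rho^2\eta$ and $r=\rho\sqrt\eta/\kappa$. Given $Z$,

$$u_i(X)=\sigma^{-1}T_r1_{B_i'}(W),\qquad B_i'=\{y:\rho\sqrt{1-\eta}\,Z+\kappa y\in B_i\},$$

and $\gamma(B_i')=\sigma\bar u_i$. Also $r^2\log\psi\le M:=\rho^2L/(1-\rho^2)$. Call $i$ *active* if $\bar u_i\ge\xi$. We take $\psi$ so large that $\eta<1$ and $\sigma\xi\ge1/\psi$.

*Step 1: the conditional probabilities are small.* Nelson's inequality and (5) give

$$\mathbb E\pi_i^2\le\gamma(u_i>v_i)^{2/(2-\eta)}\le(C/\psi)^{1+\eta/2}.$$

Thus, with a constant independent of $L$,

$$\sum_i\mathbb E\pi_i^2\le Ce^{-L/2}.\tag{7}$$

*Step 2: inactive indices contribute little.* By Jensen's inequality and (5), for $v\le1$,

$$P(\bar u_i>v)\le\frac2v\,\mathbb E\Big(\bar u_i-\frac v2\Big)_+\le \frac{Cv^{-2\alpha}}\psi.$$

With $q=2\alpha+1$, it follows that $\mathbb E[\bar u_i^q;\ \bar u_i<\xi]\le C\xi/\psi$.

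Put $p=1+r^2(q-1)$, so that $\psi^{p-1}$ is bounded in terms of $L$. Nelson's inequality gives

$$\|T_r1_{B_i'}\|_q\le\max(\sigma\bar u_i,\psi^{-2})^{1/p}\le C_L\max(\sigma\bar u_i,\psi^{-2}).$$

By Markov's inequality, $\pi_i\le C_L\max(\bar u_i,1/\psi)^q$. Therefore

$$\mathbb E\sum_{i\text{ inactive}}\pi_i\le C_L\xi+o(1).\tag{8}$$

*Step 3: active indices have nearly convex level sets.* If $i$ is active, then $\gamma(B_i')\ge1/\psi$. Lemma 3 gives a convex function $h_i$ with

$$P\big(|u_i(X)-h_i(W)|>\tau\mid Z\big)\le \varepsilon_i:=\bar u_i\,\omega_M(r)/\tau.$$

Put $K_i=\{h_i\le v_i+\tau\}$. For inactive $i$, put $K_i=\mathbb R^d$ and $\varepsilon_i=\pi_i$. Let $\varepsilon=\sum_i\varepsilon_i$.

By Jensen's inequality and (5), $\mathbb E[\bar u_i;\ \bar u_i\ge\xi]\le2\,\mathbb E(\bar u_i-\xi/2)_+\le C_\xi/\psi$. Since $r\to0$, this and (8) give

$$\mathbb E\varepsilon\le C_L\xi+o(1).\tag{9}$$

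*Step 4: conclusion.* Given $Z$, we have $1-\gamma(K_i)\le \pi_i+\varepsilon_i$. Also, the event $\{u_i(X)>v_i+2\tau,\ W\in K_i\}$ has conditional probability at most $\varepsilon_i$. Lemma 2 therefore yields

$$P\Big(\bigcup_i\{u_i(X)>v_i+2\tau\}\Bigm| Z\Big)\le1-e^{-\sum_i \pi_i}+2\varepsilon+C\sqrt \varepsilon+C\Big(\sum_i\pi_i^2\Big)^{1/4}.$$

The functions $h_i$ do not appear in this inequality, so no measurable choice of them is needed. Take expectations and use Jensen's inequality, (7) and (9). The error term is at most

$$Ce^{-L/8}+C_L\sqrt\xi+o(1).$$

Let $\psi\to\infty$, then $\xi\to0$, and then $L\to\infty$. ∎

*Proof of Theorem 1.* Put $\Lambda_0(v)=\sum_i\gamma(u_i>v+\lambda_i)$. Summing (6) over $i$ gives

$$\int_v^\infty\Lambda_0\le\int_v^\infty\Lambda+o(1)\quad\text{uniformly for }v\ge\tau.\tag{10}$$

The left side of the theorem equals $\int_0^\infty\gamma(\bigcup_i\{u_i>v+\lambda_i\})\,dv$. Bound the integrand by $1$ on $[0,3\tau]$, by Lemma 4 on $[3\tau,2\tau+1/\tau]$, and by $\Lambda_0$ beyond that. Since $\Lambda(v)\le Cv^{-\alpha}$, (10) shows that the integral is at most

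$$3\tau+\int_\tau^\infty(1-e^{-\Lambda_0})\,dv+C\tau^{\alpha-1}+o(1).$$

By concavity,

$$1-e^{-\Lambda_0}\le1-e^{-\Lambda}+e^{-\Lambda}(\Lambda_0-\Lambda).$$

The function $e^{-\Lambda}$ is nondecreasing with values in $[0,1]$, so it is an average of indicators of right half-lines. By (10), $\int_\tau^\infty e^{-\Lambda}(\Lambda_0-\Lambda)\,dv\le o(1)$. Letting $\tau\to0$ completes the proof. ∎

### A.6 Theorem 2

Apply Theorem 1 with $\lambda=0$, and note that $\int_0^\infty(1-e^{-(m/v)^\alpha})dv=m\,\Gamma(1-\theta)$. For a partition $A_1,\dots,A_\psi$ and sets $B_i$ of measure at most $\ell/\psi$, we get

$$\frac1\sigma\sum_iP(X\in B_i,Y\in A_i)=\sum_i\int_{A_i}u_i\,d\gamma\le\Gamma(1-\theta)\max_im(B_i)+o(1).$$

In (a), take $B_i=A_i$. All cells have the same strength $m$, and the inequality reads $m^2\le\Gamma(1-\theta)m+o(1)$. In (b), use $m(B_i)\le G_\psi(\ell)$. This proves both upper bounds.

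For a Voronoi cell, $P(X\in A_i\mid X_i)=(1-r/\psi)^{\psi-1}$ with $r=\psi\bar\Phi(X_i)$. This tends to $e^{-r}$. Lemma 1(a), Fatou's lemma and (1) give

$$\liminf m(A_i)\ge\int_0^\infty e^{-r}r^{-\theta}dr=\Gamma(1-\theta).$$

In the same way, the probability in (b), divided by $\sigma$, has lower limit at least $\Gamma(1-\theta)\int_0^\ell r^{-\theta}dr$. ∎

### A.7 Lemma 5 and Theorem 3

*Proof of Lemma 5.* The function $J$ is continuous on the nonnegative orthant and tends to infinity with $|\lambda|$. Let $\lambda$ be a minimizer, and put $\Lambda(v)=\sum_jn_j(w_j/(v+\lambda_j))^\alpha$. For $s>0$ define

$$v(s)=\inf\{v\ge0:\Lambda(v)\le s\},\qquad\nu_j(s)=\Big(\frac{w_j}{v(s)+\lambda_j}\Big)^\alpha,$$

and put $\nu_j(0)=0$. Then $\sum_jn_j\nu_j(s)\le s$, with equality when $v(s)>0$. So these functions form a profile.

Since $P(v(S)\le v)=e^{-\Lambda(v)}$, Fubini's theorem gives

$$\mu(\nu_j)=\int_0^\infty e^{-\Lambda(v)}\,\alpha w_j^\alpha(v+\lambda_j)^{-\alpha-1}dv.$$

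This integrand is bounded and is $O(v^{-\alpha-1})$, uniformly in $\lambda$. We may therefore differentiate $J$ under the integral sign, which gives $\partial_jJ=n_j(\mu_j-\mu(\nu_j))$. By minimality, $\mu(\nu_j)\le\mu_j$, with equality if $\lambda_j>0$.

Let $Q=\sum_jn_jw_jm(\nu_j)$. From $w_j\nu_j^{1-\theta}=(v(s)+\lambda_j)\nu_j$ we obtain

$$(1-\theta)Q=\mathbb E[S\,v(S)]+\sum_jn_j\mu_j\lambda_j=J(\lambda)-\int_0^\infty\Lambda e^{-\Lambda}dv.$$

The second equality uses $\mathbb E[S;\ S<x]=1-e^{-x}-xe^{-x}$. Finally,

$$\int_0^\infty\Lambda e^{-\Lambda}dv=\mathbb E\int_{v(S)}^\infty\Lambda\,dv=\frac1{\alpha-1}\sum_jn_jw_j\,\mathbb E\,\nu_j(S)^{1-\theta}=\theta Q.$$

Hence $J(\lambda)=Q$. ∎

*Proof of Theorem 3.* Both constants are finite by the bounds in A.8 and A.9, whose proofs do not use this theorem.

*Upper bound for one partition.* Suppose that $\sum_i\gamma(A_i)^2\le1/\psi$, where $\psi$ need not be an integer. Put $\mu_i=\psi\gamma(A_i)$ and $m_i=m(A_i)$. Then

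$$\sum_i\mu_i=\psi,\qquad\sum_i\mu_i^2\le\psi,\qquad \frac{p_1}\sigma=\frac1\psi\sum_i m_i^2.$$

By Lemma 1(b), the cells with $\mu_i<\delta$ contribute at most $C\delta^{1-2\theta}$ to $p_1/\sigma$. Those with $\mu_i>1/\delta$ contribute at most $C\delta^\theta$. The remaining cells form a $\delta$-family. Let $x$ be their contribution.

Apply Lemma 5 to these cells with $n_i=1/\psi$ and $w_i=m_i$. The resulting profile is admissible for $V_{\rm all}$. Since the cells are disjoint, Theorem 1 gives

$$x=\sum_i\int_{A_i}u_i\,d\gamma\le\frac1\psi\sum_i\mu_i\lambda_i+\int\max_i(u_i-\lambda_i)_+d\gamma\le J(\lambda)+o(1).$$

By Lemma 5 and the Cauchy–Schwarz inequality, $J(\lambda)\le\sqrt{xV_{\rm all}}\le(x+V_{\rm all})/2$. Thus $x\le V_{\rm all}+o(1)$. Now let $\delta\to0$.

For a partition into $\psi$ equal cells, no cell is discarded and the profile is admissible for $V_{\rm bal}$. The same argument gives $p_1/\sigma\le V_{\rm bal}+o(1)$.

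*Upper bound for random partitions.* Fix $\varepsilon>0$ and put $g(p)=(V_{\rm all}+\varepsilon)\sigma_{1/p}$. For small $p_0$, the function $g$ is increasing and concave on $(0,p_0]$. By the previous step, we may also assume that every partition with $p_2\le p_0$ has $p_1\le g(p_2)$.

The tangent to $g$ at $1/\psi$ has positive intercept, and its slope tends to infinity with $\psi$. For large $\psi$ it therefore exceeds $1$ on $[p_0,1]$. So this tangent, evaluated at $p_2$, bounds $p_1$ for every partition. Averaging over the partition gives $p_1\le g(1/\psi)$ for every kernel with $p_2\le1/\psi$.

*Lower bound.* Fix an admissible profile and $\delta\in(0,1)$. Take $\lfloor n_j\psi\rfloor$ Gaussian coordinates of each type $j$, and one auxiliary coordinate. For a coordinate $i$ of type $j$, put

$$r_i=\psi\bar\Phi(x_i),\qquad s_i=\min\{s:\nu_j(s)\ge r_i\},$$

with $s_i=\infty$ if there is no such $s$. For large $\psi$ and all $s\le1/\delta$,

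$$P(s_l>s\text{ for all }l\ne i)\ge\prod_j\big(1-\nu_j(s)/\psi\big)^{n_j\psi}\ge(1-\delta)e^{-s}.$$

The events $\{s_i\le1/\delta,\ s_i<s_l\text{ for all }l\ne i\}$ are disjoint. Using the auxiliary coordinate, thin them to sets $A_i$ whose conditional probability given $x_i$ is exactly

$$(1-\delta)e^{-s_i}\,1\{s_i\le1/\delta\}.$$

Since $e^{-s_i}=P(\nu_j(S)\ge r_i)$, we have $\gamma(A_i)\le(1-\delta)\mu(\nu_j)/\psi$. By (1), Lemma 1(a) and Fatou's lemma,

$$\liminf m(A_i)\ge(1-\delta)\int_0^{\nu_j(1/\delta)}P(\nu_j(S)\ge r)\,r^{-\theta}dr.$$

The right side tends to $m(\nu_j)$ as $\delta\to0$.

It remains to assign the uncovered region. For $V_{\rm all}$ we have $\sum_i\gamma(A_i)^2\le(1-\delta)^2/\psi$, and splitting that region finely keeps $p_2\le1/\psi$. For $V_{\rm bal}$ there are at most $\psi$ sets, each of measure at most $1/\psi$. We use the uncovered region to complete them to $\psi$ equal cells. Neither operation decreases the total stability. ∎

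### A.8 Lemma 6

The function $D$ is continuous and has a positive limit at infinity. Choose $s\ge s_1$ with $D(s)=0$. Put

$$a=\alpha\beta\in[1,\alpha-1),\qquad v_0=s^{-\theta},\qquad c=v_0(1-\beta/s)>0.$$

*Step 1: a modified weight.* The variable $S^{-\theta}$ has distribution function $F(v)=e^{-v^{-\alpha}}$. Define $\tilde F=F$ on $[v_0,\infty)$, and

$$\tilde F(v)=F(v_0)\Big(\frac{v-c}{v_0-c}\Big)^a\quad\text{on }[c,v_0].$$

The choice of $c$ makes $\tilde F'$ continuous at $v_0$. Let $U=\tilde F^{-1}(e^{-S})$. Then $U>c$, and $U=S^{-\theta}$ when $S\le s$.

On $(c,v_0]$ we have $1-c/v\le\beta/s\le1/(\alpha+1)$. Hence $v^{-\alpha}(1-c/v)$ increases on this interval, up to the value $\beta$ at $v_0$. This says that $F(v)/(v-c)^a$ is nonincreasing there, so $\tilde F\le F$. Consequently,

$$S^{-\theta}\le U\le v_0\quad\text{when }S>s.\tag{11}$$

*Step 2: the function $h(v)=(v-c)^{1-a}\tilde F'(v)$ is unimodal.* It is constant on $(c,v_0]$. For $v>v_0$,

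$$(v-c)\frac{h'(v)}{h(v)}=(1-c/v)(\alpha v^{-\alpha}-\alpha-1)-(a-1).$$

At $v_0$, the right side equals $1-(\alpha+1)\beta/s\ge0$. Since $a\ge1$, it can be nonnegative only where both factors of the product are nonnegative. There, both factors are log-concave functions of $1/v$. So $h'\ge0$ up to some point, and $h'\le0$ afterwards.

*Step 3: the function $\Theta(\lambda)=\lambda^{\alpha-1-a}\,\mathbb E(U-c+\lambda)^{1-\alpha}$ on $(0,\infty)$ is largest at $\lambda=c$.* The derivative $\Theta'(c)$ is a positive multiple of

$$\mathbb E\big[(1-\theta-\beta)U^{1-\alpha}-(1-\theta)c\,U^{-\alpha}\big].$$

The event $S\le s$ contributes the first two terms of $D(s)$. The event $S>s$ contributes $-\beta s^{1-\theta}e^{-s}$, because

$$\frac d{dv}\big[(v-c)^av^{1-\alpha}\big]=-\alpha(v-c)^{a-1}v^{-\alpha}\big[(1-\theta-\beta)v-(1-\theta)c\big].$$

Thus $\Theta'(c)=0$.

With $k(y)=y^a(1+y)^{1-\alpha}$, a change of variables gives

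$$\Theta(\lambda)=\int_0^\infty h(c+\lambda y)k(y)\frac{dy}y,\qquad\lambda\Theta'(\lambda)=\int_0^\infty h'(c+p)\,k(p/\lambda)\,dp.$$

Differentiation is justified because $p\,h'(c+p)$ is bounded and $k(y)/y$ is integrable.

We now use the standard sign-change argument [25]. The positive ratio $k(p/\lambda)/k(p/c)$ increases in $p$ if $\lambda>c$, and decreases if $\lambda<c$. The function $h'(c+p)k(p/c)$ has integral zero and changes sign only from positive to negative. Hence $\Theta'\le0$ to the right of $c$, and $\Theta'\ge0$ to the left.

*Step 4: a bound for each type.* Let $\nu\not\equiv0$ belong to a profile. Put

$$\mu=\mu(\nu),\qquad z=\mathbb E[\nu(S)(U-c)],\qquad b=\mathbb E[S(U-c)].$$

For any $\lambda>0$, Hölder's inequality and Step 3 give

$$\mathbb E\,\nu(S)^{1-\theta}\le(z+\lambda\mu)^{1-\theta}\big(\mathbb E(U-c+\lambda)^{1-\alpha}\big)^\theta\le(z+\lambda\mu)^{1-\theta}\Big(\frac c\lambda\Big)^{1-\theta-\beta}\big(\mathbb EU^{1-\alpha}\big)^\theta.$$

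Choose $\lambda=cz/(b\mu)$. Since $b+c=\mathbb E[SU]$, this becomes

$$m(\nu)\le M\Big(\frac zb\Big)^\beta\mu^{1-\theta-\beta},\qquad M=\frac{(\mathbb E[SU])^{1-\theta}(\mathbb EU^{1-\alpha})^\theta}{1-\theta}.$$

Every profile satisfies $\sum_jn_jz_j/b\le1$. In the balanced case, $\beta=\frac12$ and $\mu_j\le1$, so $\sum_jn_jm(\nu_j)^2\le M^2$. In the general case, $\beta=\theta$, and Hölder's inequality gives

$$\sum_jn_jm(\nu_j)^2\le M^2\Big(\sum_jn_j\frac{z_j}b\Big)^{2\theta}\Big(\sum_jn_j\mu_j^2\Big)^{1-2\theta}\le M^2.$$

Thus $\sqrt V\le M$ in both cases.

*Step 5: the size of $M$.* The inequality of arithmetic and geometric means gives

$$(1-\theta)M\le\mathbb E\big[(1-\theta)SU+\theta U^{1-\alpha}\big].$$

The integrand equals $S^{1-\theta}$ when $S\le s$. It increases in $U$ for $U\ge S^{-\theta}$. By (11), when $S>s$ it is at most $(1-\theta)s^{-\theta}S+\theta s^{1-\theta}$, which is the tangent to $S^{1-\theta}$ at $s$. Integrating the gap to this tangent by parts twice gives

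$$(1-\theta)M\le\Gamma(2-\theta)+\theta(1-\theta)\int_s^\infty x^{-1-\theta}e^{-x}dx.$$

Divide by $1-\theta$ and use $s\ge s_1$. ∎

### A.9 Theorem 4 and Corollary 1

By Theorems 2 and 3, the two limits exist. They equal $V_{\rm all}/\Gamma(1-\theta)^2$ and $V_{\rm bal}/\Gamma(1-\theta)^2$, and both are at least $1$. It remains to bound the two constants.

*Equal cells.* Take $\beta=\frac12$ and $s_1=\max(64,\alpha)$. Then $s_1\ge(\alpha+1)\beta$, and

$$D(s_1)\le(1-\theta)s_1^{-\theta}\Big[\big(\tfrac12-\theta\big)\Gamma(1-\theta)s_1^\theta-0.99\Big].$$

Log-convexity of $\Gamma$ gives $\Gamma(1-\theta)\le\pi^\theta$. If $s_1=64$, then

$$\big(\tfrac12-\theta\big)(64\pi)^\theta\le\frac{\sqrt{64\pi}}{e\log(64\pi)}<0.984.$$

If $s_1=\alpha>64$, then $\frac12(\pi\alpha)^{1/\alpha}<0.55$. So $D(s_1)<0$ in both cases.

Lemma 6 and $\Gamma(1-\theta)\ge1$ give

$$\frac{\sqrt{V_{\rm bal}}}{\Gamma(1-\theta)}\le1+\theta\,64^{-\theta}\,\frac{e^{-64}}{64}\le1+\frac{e^{-65}}{64\log64}<1+3\cdot10^{-31}.$$

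Its square is less than $1+10^{-30}$.

*All kernels.* Take $\beta=\theta$ and $s=s_1=\frac52$. Then $s_1\ge(\alpha+1)\beta=1+\theta$. Put $I(\theta)=\int_0^sx(s/x)^\theta e^{-x}dx$, and

$$\varphi(\theta):=s^\theta D(s)=(1-2\theta)I(\theta)-(1-\theta)(1-\theta/s)I(0)-\theta se^{-s}.$$

We show that $\varphi\le0$ on $[0,\frac12]$. Substituting $x=se^{-y}$ gives

$$\varphi''\le I''-4I'=s^2\int_0^\infty y(y-4)\,e^{-(2-\theta)y}\exp(-se^{-y})\,dy.$$

The positive part of the integral is at most $\int_4^\infty y(y-4)e^{-3y/2}dy<0.006$. The negative part has size at least $3e^{-5/2}\int_0^1ye^{-2y}dy>0.036$. Hence $\varphi$ is concave.

Let $E_1(s)=\int_s^\infty e^{-x}dx/x=0.02491\ldots$, and let $\gamma_E$ be Euler's constant. Then

$$I(0)=1-(1+s)e^{-s}>0.712,\qquad I'(0)=\gamma_E+\log s+E_1(s)-1+e^{-s}<0.601.$$

Since $se^{-s}>0.205$, we get $\varphi'(0)=I'(0)-\frac35I(0)-se^{-s}<0$. Together with $\varphi(0)=0$ and concavity, this proves $D(s)\le0$.

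Lemma 6 now gives

$$\sqrt{V_{\rm all}}\le\Gamma(1-\theta)+\theta s^{-\theta}E_1(s)\le\Gamma(1-\theta)+\frac\theta{40}\Big(\frac25\Big)^\theta.$$

The power series of $\log\Gamma(1-\theta)$ has positive coefficients, beginning with $\gamma_E$ and $\pi^2/12$. Thus

$$\log\Gamma(1-\theta)\ge0.577\,\theta+0.82\,\theta^2\ge1.397\,\theta-0.205.$$

It follows that $\theta(2/5)^\theta/\Gamma(1-\theta)\le\theta e^{0.205-2.31\theta}<0.196$. Therefore

$$V_{\rm all}/\Gamma(1-\theta)^2<1.0049^2<1.01.\qquad∎$$

*Proof of Corollary 1.* We use two facts from [11, Section 7]. The noise stability of plurality tends to $\mathrm{Vor}(\psi)$ as $n\to\infty$. Also, for fixed $\psi$, $\rho$ and $\varepsilon'>0$, every balanced rule with sufficiently small influences has stability at most $\mathrm{OPT}_{\rm bal}(\psi)+\varepsilon'$.

By Theorem 4, $\mathrm{OPT}_{\rm bal}(\psi)<(1+10^{-30})\,\mathrm{Vor}(\psi)$ for all large $\psi$. Choose $\varepsilon'$ smaller than the difference. ∎
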